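# A Control Barrier Function Approach to Second-Order Stationarity in Degenerate Constrained Optimization and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a first-order feedback law that solves nonconvex programs while keeping the state feasible and the cost decreasing. Bayati, Tiwari and Salapaka proposed such a law, based on control Lyapunov and control barrier functions, for reaching Karush-Kuhn-Tucker (KKT) points when the active constraint gradients are linearly independent. We weaken their hypotheses and strengthen their conclusions. With no constraint qualification, the new feedback is locally Lipschitz, its feasible equilibria are exactly the Fritz John points, and every feasible trajectory approaches the set of these points. For twice continuously differentiable data, almost every trajectory avoids the strict saddles that satisfy the Mangasarian-Fromovitz and weak constant rank conditions. This needs no strict complementarity, unique multipliers, Hessian evaluations or perturbations. A new feedback is necessary: the earlier one can fail to be Lipschitz under its own hypotheses, and both it and the safe gradient flow can drive an open set of states to a strict saddle. The results apply to maximum-entropy capacitated facility location.

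## I. Introduction

Resource allocation problems such as capacitated facility location combine a nonconvex cost with many inequality constraints. Deterministic annealing [2] treats them by minimizing a sequence of free-energy functions. Two difficulties arise in this process. Several capacity limits may become tight together, which makes their gradients dependent. Also, a minimizer at one temperature may turn into a saddle at the next.

Bayati, Tiwari and Salapaka [1] minimize the free energy with a quadratic program (QP) built from a Control Lyapunov Function (CLF) and Control Barrier Functions (CBFs) [3]. Their main theorem assumes the linear independence constraint qualification (LICQ) at every feasible point. It asserts strict descent away from KKT points, local Lipschitz continuity of the feedback, and feasible convergence to a KKT point. Saddle points are left to later perturbation.

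Related flows also rely on constraint qualifications. The explicit solvers of Karafyllis and Krstic [4] use LICQ. The Safe Gradient Flow (SGF) of Allibhoy and Cortés [5] is locally Lipschitz under the Mangasarian-Fromovitz constraint qualification (MFCQ) together with a constant rank condition. Wang and Fazlyab [6] assume only MFCQ, but obtain a continuous field without uniqueness of trajectories. The obstacle is Robinson's example of a QP with a non-Lipschitz solution map; see [7]. Lipschitz reformulations of general safety QPs are given in [8].

For unconstrained problems, gradient descent almost never converges to a strict saddle [9], [10]. With inequality constraints, projected gradient descent can do so [11]. Avoidance is known for proximal methods under an active-manifold hypothesis, which includes strict complementarity [12]. It is also known for multiplicative weights on simplices [13] and for a randomized method in sparse optimization [14]. Under LICQ, squared slack variables [15] remove the need for strict complementarity. However, like multiplicative weights, they create equilibria that are not KKT points.

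This article constructs one feedback that is Lipschitz without any constraint qualification, has no spurious feasible equilibria, and avoids strict saddles without LICQ or strict complementarity. We compute Fritz John multipliers, as in the method of feasible directions [16], but normalize them with a ball instead of a simplex and replace their sign constraints by a quartic penalty. To this we add a barrier-projection field of Evtushenko-Zhadan type [17], with denominators cleared by determinants as in [4]. The main new step is an estimate showing that the control is Lipschitz even where the multipliers are not. The same estimate shows that, after a change of time, the closed loop has a linearization at degenerate KKT points.

## II. Problem Formulation

We study the program and control system

$$
\min_{z\in\mathbb R^b} f(z)\quad\text{s.t.}\quad g_i(z)=0\ \ (1\le i\le n),\quad h_j(z)\ge0\ \ (1\le j\le k);\qquad \dot z=u. \tag{1}
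$$

The feasible set $\mathcal Z$ is assumed nonempty. We write $J(z)=\{j:h_j(z)=0\}$ and $L=f-\sum_i\lambda_ig_i-\sum_j\nu_jh_j$.

The feedback of [1] solves

$$
\min_{u,\delta}\ \|u\|^2+q\delta^2\quad\text{s.t.}\quad
\langle\nabla f,u\rangle\le-\gamma(f)+\delta,\quad
\langle\nabla h_j,u\rangle\ge-\alpha_j(h_j),\quad
\langle\nabla g_i,u\rangle=0, \tag{2}
$$

where $f\ge0$, $q>0$, $\gamma$ is of class $\mathcal K$, and the $\alpha_j$ are of extended class $\mathcal K_\infty$. On $\mathcal Z$, the SGF projects $-\nabla f$ onto the set defined by the last two groups of constraints, with $\alpha_j(s)=\alpha s$.

**Definition 1.** A point $z\in\mathcal Z$ is a *Fritz John point* if there is a nonzero vector $(\mu_0,\dots,\mu_k,\lambda)$ with $\mu_0,\dots,\mu_k\ge0$ such that

$$
\mu_0\nabla f=\sum_i\lambda_i\nabla g_i+\sum_{j\ge1}\mu_j\nabla h_j,\qquad \mu_jh_j=0\quad(j\ge1).
$$

It is a *KKT point* if one can take $\mu_0=1$. *MFCQ* holds at $z$ if no such vector has $\mu_0=0$; the two notions then coincide at $z$. The point is *regular* if LICQ holds there.

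**Definition 2.** A point $z^*\in\mathcal Z$ is *qualified* if MFCQ holds at $z^*$ and the family $\{\nabla g_i(z)\}_i\cup\{\nabla h_j(z)\}_{j\in J(z^*)}$ has constant rank for $z\in\mathcal Z$ near $z^*$.

This is the weak constant rank condition of [18], required here only at feasible points. Regular points are qualified. So are all feasible points of an affine system whose inequalities hold strictly at some feasible point.

**Definition 3.** For $C^2$ data and a KKT point $z^*$, let $E$ be the orthogonal complement of the equality gradients and active inequality gradients at $z^*$.

- The point is a *second-order point* if $\nabla_z^2L$ is positive semidefinite on $E$ for every KKT multiplier $(\lambda,\nu)$. Otherwise it is a *strict saddle*.
- It is a *nondegenerate minimizer* if it is regular, $\nu_j>0$ for all $j\in J(z^*)$, and $\nabla_z^2L$ is positive definite on $E$.

"Almost every initial state" refers to $(b-n)$-dimensional Hausdorff measure on $\mathcal Z$. This measure is positive near every point where MFCQ holds.

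## III. A Control-Theoretic Approach to Second-Order Stationarity

### A. The Feedback Law

Let $G$ be the Jacobian of $g$, and set

$$
\chi=\det(GG^\top),\qquad \Pi=\chi I-G^\top\operatorname{adj}(GG^\top)G .
$$

Empty determinants equal $1$. If $\chi>0$, then $\Pi/\chi$ is the orthogonal projector onto $\ker G$. If $\chi=0$, the columns of the adjugate lie in $\ker G^\top$, so $\Pi=0$. Define

$$
a_0=-\Pi\nabla f,\qquad a_j=\Pi\nabla h_j,\qquad A=[a_1\ \cdots\ a_k],\qquad D=\operatorname{diag}(h_j),\qquad
B=\begin{bmatrix}a_0&A\\0&D\end{bmatrix}.
$$

For $\mu=(\mu_0,\dots,\mu_k)$, write $r_j=\max(-\mu_j,0)$. Let $\mu(z)$ be the least-norm solution of the convex program

$$
\min_{\mu\in\mathbb R^{k+1}}\ \tfrac12\|B\mu\|^2+\tfrac14\sum_jr_j^4
\quad\text{s.t.}\quad \mu_0\ge0,\quad \|\mu-\mathbf 1\|^2\le k+\tfrac34 . \tag{3}
$$

At this solution, write

$$
w=B\mu=(v,\eta),\qquad v=\sum_{j\ge0}\mu_ja_j,\qquad \eta_j=h_j\mu_j,\qquad \rho^2=\|w\|^2+\sum_jr_j^4 ,
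$$

with $\rho\ge0$. Next set

$$
W=A^\top A+D,\qquad \kappa=\det W,\qquad T=\kappa A\operatorname{adj}(W),\qquad S=\kappa^2I-TA^\top .
$$

The matrix $S$ is symmetric. Since $TW=\kappa^2A$,

$$
SA=TD. \tag{4}
$$

The feedback is

$$
u^*(z)=\Pi\,(v+\mu_0Sa_0)=\Pi\,(v+Sv-T\eta), \tag{5}
$$

where the two expressions agree by (4). It uses only constraint values and gradients.

### B. Main Result

**Assumption 1.** The functions $f,g_i,h_j$ have locally Lipschitz gradients.

**Assumption 2.** The set $\mathcal Z$ is bounded, or $f$ is coercive on $\mathcal Z$.

Both follow from the hypotheses of [1]. We do not assume LICQ, connectedness of $\mathcal Z$, or $f\ge0$.

**Theorem 1.** Under Assumptions 1 and 2, the feedback (5) has the following properties.

1. There is a locally Lipschitz function $c\ge0$ such that, on $\mathcal Z$,
$$
\dot f\le-4\rho^2,\qquad \dot g_i=0,\qquad \dot h_j\ge-c(z)\,h_j .
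$$
For $z\in\mathcal Z$, each of the conditions $\dot f=0$, $\rho=0$ and $u^*=0$ holds exactly when $z$ is a Fritz John point.

2. The map $u^*$ is locally Lipschitz on $\mathbb R^b$.

3. Each initial state in $\mathcal Z$ has a unique trajectory, which stays in $\mathcal Z$ for all $t\ge0$. Its limit set is a nonempty, compact, connected set of Fritz John points. The trajectory converges to a single point if there are at most countably many Fritz John points. It also does so if one limit point is regular and the data are real analytic near that point.

4. If the data are $C^2$, the initial states in $\mathcal Z$ whose trajectories converge to a qualified strict saddle form a set of Hausdorff dimension at most $b-n-1$.

5. If the data are $C^2$, every nondegenerate minimizer is locally exponentially stable relative to $\mathcal Z$.

The ball in (3) regularizes the program by an amount of at least the order $\rho^2$, which is enough to make $w$ Lipschitz. The quartic penalty makes the force that releases an active constraint vanish to higher order at a KKT point. Switching among constraints therefore cannot cancel an unstable direction.

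**Proof.** Lemma 1 in the Appendix gives $\|\mu\|\le\frac12$ and a number $\sigma\ge8\rho^2$ such that

$$
\langle a_0,v\rangle\ge\sigma(1-\mu_0),\qquad
\langle a_j,v\rangle+h_j\eta_j=r_j^3+\sigma(1-\mu_j)\quad(j\ge1). \tag{6}
$$

#### Part 1

On $\mathcal Z$ we have $W\succeq0$. If $\kappa=0$, then $S=0$. If $\kappa>0$, then for every $\xi$, with $\nu=-W^{-1}A^\top\xi$,

$$
\xi^\top S\xi=\kappa^2\big(\|\xi+A\nu\|^2+\nu^\top D\nu\big). \tag{7}
$$

Thus $S\succeq0$ on $\mathcal Z$, and (6) yields

$$
-\dot f=\langle a_0,v\rangle+\mu_0a_0^\top Sa_0\ \ge\ 4\rho^2+\mu_0a_0^\top Sa_0\ \ge\ 4\rho^2 . \tag{8}
$$

At every point of $\mathbb R^b$, the identity $G\Pi=0$ gives $\dot g=0$. Also, by (4) and (6),

$$
\dot h_j=\langle a_j,v\rangle+\mu_0h_j(T^\top a_0)_j\ \ge\ -c(z)|h_j|,\qquad c=\|h\|+\|T^\top a_0\| . \tag{9}
$$

The feasible set of (3) excludes $0$ and contains the standard basis vectors, hence the unit simplex. So $\rho=0$ exactly when $B$ has a nonzero, nonnegative null vector. For feasible $z$ with $\chi>0$, this is the Fritz John condition. For feasible $z$ with $\chi=0$, the equality gradients are dependent and the first column of $B$ vanishes, so both conditions hold.

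Finally, $\rho=0$ implies $u^*=0$ by (5), and hence $\dot f=0$. By (8), $\dot f=0$ implies $\rho=0$. ∎

#### Part 2

The matrices $B,\Pi,S,T$ are polynomial in $h$ and the gradients of the data, so they are locally Lipschitz. By Lemma 1, so are $w$, each $r_j^2$, and $\rho$. The second expression in (5) proves the claim. ∎

#### Part 3

Part 2 gives local existence and uniqueness. The identity $\dot g=0$, inequality (9) and Gronwall's lemma make $\mathcal Z$ forward invariant. By (8) and Assumption 2, the trajectory stays in a compact set and exists for all $t\ge0$. Its limit set is nonempty, compact and connected, and LaSalle's principle [19] gives $\rho=0$ there. A countable connected subset of $\mathbb R^b$ is a single point.

Before treating analytic data, we record a bound. If $z^*$ is a KKT point satisfying MFCQ, there is $c_0>0$ such that

$$
\mu_0(z)\ge c_0,\qquad \|\mu(z)\|\le\tfrac12-c_0\qquad\text{for all $z$ near $z^*$}. \tag{10}
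$$

Indeed, let $z_l\to z^*$ and $\mu(z_l)\to\bar\mu$. Since $\rho(z_l)\to0$, the vector $\bar\mu$ is a nonzero, nonnegative null vector of $B(z^*)$. MFCQ gives $\bar\mu_0>0$. By (17), $\frac12(\frac14-\|\bar\mu\|^2)=\sum_j\bar\mu_j(1-\bar\mu_j)>0$. Compactness now gives (10).

Let $z^*$ be a regular limit point near which the data are analytic. Then $\chi$ and $\kappa$ are positive near $z^*$. For feasible $z$ near $z^*$, define the continuous functions

$$
\nu=-W^{-1}A^\top a_0,\qquad
\lambda=(GG^\top)^{-1}G\Big(\nabla f-\sum_j\nu_j\nabla h_j\Big),\qquad
e=\big(\|a_0+A\nu\|^2+\nu^\top D\nu\big)^{1/2}.
$$

Equation (5) gives $\|u^*\|=O(\rho)$. Therefore (7), (8) and (10) give $-\dot f\ge c_1e\|u^*\|$ for some $c_1>0$.

Consider the analytic function $(z,s,\lambda,\nu)\mapsto L(z,\lambda,\nu)+\sum_j\nu_js_j^2$. At the point $(z,\sqrt{h(z)},\lambda(z),\nu(z))$ its value is $f(z)$. Its gradient there is

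$$
\big(-(a_0+A\nu)/\chi,\ (2\nu_j\sqrt{h_j})_j,\ 0,\ 0\big),
$$

which has norm $O(e)$. Lemma 2 gives $|f(z)-f(z^*)|^\theta=O(e)$ for some $\theta\in(0,1)$.

We conclude by Łojasiewicz's length argument [20]. If the value $f(z^*)$ is reached in finite time, the trajectory is at rest by Part 1. Otherwise, while it lies in a fixed small ball around $z^*$,

$$
\|\dot z\|\le-C\,\tfrac{d}{dt}\big(f(z)-f(z^*)\big)^{1-\theta}.
$$

Start at a time when $z(t)$ is sufficiently close to $z^*$. Integrating shows that the trajectory never leaves the ball and has finite length. Hence it converges to $z^*$. ∎

#### Part 4

Fix a qualified KKT point $z^*$ with a multiplier $(\lambda,\nu)$. Put $J=J(z^*)$ and $H=\nabla_z^2L(z^*,\lambda,\nu)$. All functions below are restricted to a small neighborhood of $z^*$ in $\mathcal Z$.

Call a function *small* if it is Lipschitz and vanishes at $z^*$. Call it *negligible* if, in addition, its Lipschitz constant tends to zero as the neighborhood shrinks. We write $\approx$ for equality up to a negligible function. The following are negligible:

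- a product of two small functions;
- the $3/2$ power of a nonnegative small function;
- a product of a Lipschitz function and a negligible function.

*Step 1: controlling the multipliers.* Let $\varphi$ be Lipschitz with $|\varphi|\le\rho$. Let $\psi$ be a smooth function on the compact convex set of vectors $\mu$ satisfying (10). Then $\varphi\,\psi(\mu)$ is small. Indeed, its increment between $z$ and $z'$ is at most a constant times

$$
|\varphi(z)-\varphi(z')|+\rho(z)\|\mu(z)-\mu(z')\|,
$$

which is $O(\|z-z'\|)$ by (19).

It follows that $V=v/\mu_0$ and $\eta/\mu_0$ are small. By (18), $\sigma=2\rho^2/(\frac14-\|\mu\|^2)$, and so

$$
\frac{r_j^3}{\mu_0}=\big(r_j^2\mu_0^{-2/3}\big)^{3/2}\approx0,\qquad
\frac{\sigma(1-\mu_j)}{\mu_0}=\rho\cdot\frac{2\rho\,(1-\mu_j)}{\mu_0(\frac14-\|\mu\|^2)}\approx0 .
$$

Dividing the equalities in (6) by $\mu_0$ gives

$$
\langle a_j,V\rangle\approx0\quad(j\in J),\qquad
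\frac{\mu_j}{\mu_0}\approx-\frac{\langle a_j,V\rangle}{h_j^2}\quad(j\ge1,\ j\notin J). \tag{11}
$$

*Step 2: linearization.* At $z^*$, extend the equality gradients by active inequality gradients to a basis of $E^\perp$. Let $Q(z)$ be the orthogonal projector onto the complement of these selected gradients evaluated at $z$. It is Lipschitz, and the rank condition gives $Q\nabla h_j=0$ for all $j\in J$. Hence $Qa_j=0$ for $j\in J$, and $Qa_0=-\chi Q\nabla_zL$.

We have $GV=0$, and $\langle\nabla h_j,V\rangle=\langle a_j,V\rangle/\chi\approx0$ for $j\in J$. Thus $V\approx QV$. Put $K=\sum_{j\ge1,\,j\notin J}a_ja_j^\top/h_j^2$. By (11),

$$
V\approx Qa_0+\sum_{j\ge1,\,j\notin J}\frac{\mu_j}{\mu_0}Qa_j\approx-\chi Q\nabla_zL-QKQV .
$$

Therefore $V\approx-\chi(I+QKQ)^{-1}Q\nabla_zL$.

Also $a_0=-\Pi\nabla_zL-A\nu$, so (4) gives $Sa_0=-S\Pi\nabla_zL-TD\nu$. The functions $\nabla_zL$ and $D\nu$ are $C^1$ and vanish at $z^*$. Using $\Pi V=\chi V$, we obtain

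$$
\frac{u^*(z)}{\mu_0(z)}\approx\Lambda(z-z^*),\qquad
\Lambda\xi=-RH\xi-\Pi T\big(\nu_j\langle\nabla h_j,\xi\rangle\big)_{j=1}^k, \tag{12}
$$

where $R=\chi^2(I+QKQ)^{-1}Q+\Pi S\Pi$ and all coefficients are evaluated at $z^*$.

*Step 3: spectrum.* The first summand of $R$ is symmetric and positive semidefinite with range $E$. The second is symmetric and positive semidefinite. Its range lies in $E$, because (4) gives $Sa_j=0$ for $j\in J$.

The last term of $\Lambda\xi$ vanishes for $\xi\in E$. Hence $\Lambda$ preserves both $\mathcal T=\ker G(z^*)$ and $E$, and

$$
\Lambda|_E=-R_EH_E,\qquad R_E=R|_E\succ0,\qquad H_E=QH|_E . \tag{13}
$$

This map is similar to $-R_E^{1/2}H_ER_E^{1/2}$. If $z^*$ is a strict saddle, choose the multiplier so that $H_E$ has a negative eigenvalue. Then $\Lambda|_{\mathcal T}$ has a positive eigenvalue.

*Step 4: trajectories that remain near a saddle.* Split $\mathcal T=\mathcal T_+\oplus\mathcal T_0$ according to the eigenvalues of $\Lambda$ with positive and nonpositive real part. Choose $\theta>0$ and an inner product, with norm $|\cdot|$, for which the summands are orthogonal and

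$$
\langle\xi,\Lambda\xi\rangle\ge3\theta|\xi|^2\ \text{ on }\mathcal T_+,\qquad
\langle\xi,\Lambda\xi\rangle\le\theta|\xi|^2\ \text{ on }\mathcal T_0 .
$$

Take two feasible trajectories that stay forever in a small open ball $U$ around $z^*$. Reparametrize each by $\int\mu_0\,dt$. This is legitimate because, along a nonconstant trajectory, $\rho>0$ and $\mu$ is continuous by (19). By (10), both now solve $\dot z=u^*/\mu_0$ for all positive times.

Let $\zeta=\zeta_++\zeta_0$ be the Euclidean projection of their difference $z-z'$ onto $\mathcal T$. Since $g(z)=g(z')=0$ and $G(z^*)$ has full row rank, $z-z'=\zeta+o(|\zeta|)$ as $U$ shrinks. For small enough $U$, (12) gives $|\dot\zeta-\Lambda\zeta|\le\theta|\zeta|$. Consequently,

$$
\tfrac12\tfrac d{dt}\big(|\zeta_+|^2-|\zeta_0|^2\big)\ge3\theta|\zeta_+|^2-\theta|\zeta_0|^2-\theta|\zeta|^2=2\theta\big(|\zeta_+|^2-|\zeta_0|^2\big).
$$

As $\zeta$ is bounded, we must have $|\zeta_+|\le|\zeta_0|$ initially.

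Let $\mathcal N_U$ be the set of feasible states whose trajectories stay in $U$. We have shown that projection to $\mathcal T_0$ is bi-Lipschitz on $\mathcal N_U$. So $\mathcal N_U$ has Hausdorff dimension at most $\dim\mathcal T_0\le b-n-1$.

*Step 5: all initial states.* As in [10], cover the qualified strict saddles by countably many such balls. A trajectory converging to one of these saddles lies in some $\mathcal N_U$ at an integer time. By Part 2, the backward flow maps are locally Lipschitz on their domains. Neither these maps nor countable unions increase Hausdorff dimension. ∎

#### Part 5

At a nondegenerate minimizer, (13) shows that $\Lambda|_E$ has negative eigenvalues. By regularity, the functionals $\langle\nabla h_j,\cdot\rangle$ with $j\in J$ are coordinates on $\mathcal T/E$. Since $A^\top T=\kappa^2I-\kappa D\operatorname{adj}(W)$, equation (12) gives

$$
\langle\nabla h_j,\Lambda\xi\rangle=-\kappa^2\nu_j\langle\nabla h_j,\xi\rangle\qquad(j\in J),
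$$

with $\kappa^2\nu_j>0$. Thus $\Lambda|_{\mathcal T}$ is Hurwitz.

Taking $z'=z^*$ in the coordinates of Step 4 gives $\dot\zeta=\Lambda\zeta+o(|\zeta|)$. A quadratic Lyapunov function yields exponential stability in the rescaled time, and (10) transfers it to the original time. ∎

**Remark 1.** To enforce a prescribed barrier inequality $\dot h_j\ge-\alpha h_j$, multiply $u^*$ by $\alpha/(1+c(z))$. This changes only the speed along trajectories.

Under the regularity hypothesis of [1], the theorem gives the following.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let every feasible point be regular.

(a) For analytic data, every feasible trajectory converges to a KKT point. For almost every initial state, the limit is a second-order point.

(b) Let the data be $C^2$ and $\mathcal Z$ be compact. For almost every $\ell\in\mathbb R^b$, almost every trajectory for the cost $f+\langle\ell,z\rangle$ converges exponentially to a strict local minimizer.

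**Proof.** Statement (a) combines Parts 3 and 4.

For (b), we use the genericity argument of [21]. For each index set $J$, consider the map $(z,\lambda,\nu_J)\mapsto-\nabla_zL$ on $\{z\in\mathcal Z:J(z)=J\}\times\mathbb R^{n+|J|}$. It is a $C^1$ map from a $b$-dimensional manifold to $\mathbb R^b$. By Sard's theorem, almost every $\ell$ is a regular value of all these maps. Almost every $\ell$ also avoids the images of the null sets $\{\nu_j=0\}$, $j\in J$.

For such $\ell$, the KKT points are countable, their active multipliers are positive, and $H_E$ is nonsingular. Each is therefore a strict saddle or a nondegenerate minimizer, and Parts 3–5 apply. ∎

### C. Instantiating the Feedback for Capacitated Facility Location

For demand points $x_i$ with weights $p_i>0$ and an annealing parameter $\beta>0$, the relaxed problem of [1] with squared distances is

$$
\min_{p_{j|i}\ge0,\ y_j}\ \mathcal F=\sum_{i,j}p_i\,p_{j|i}\Big(\|x_i-y_j\|^2+\tfrac1\beta\log p_{j|i}\Big)
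\quad\text{s.t.}\quad\sum_jp_{j|i}=1,\quad L_j\le\sum_ip_i\,p_{j|i}c_{ij}\le C_j . \tag{14}
$$

The gradient of $\mathcal F$ is unbounded near $p_{j|i}=0$. We therefore apply (5) with the bounds $p_{j|i}\ge\varepsilon$.

**Corollary 2.** Suppose some assignment with positive entries satisfies all capacity inequalities strictly. For all small $\varepsilon>0$:

(a) Every limit point of a feasible trajectory is a KKT point of (14), and almost no trajectory converges to a strict saddle.

(b) If the vector of bounds $(L_j,C_j)_j$ avoids a fixed finite union of hyperplanes, every feasible trajectory converges, and almost every one converges to a second-order point.

**Proof.** Let all $y_j$ lie in the convex hull of the $x_i$. By strict convexity, $\mathcal F(\cdot,y)$ has a unique minimizer $p(y)$ on the assignment polytope, and $p(y)$ is continuous in $y$. Its entries are positive, because a positive feasible assignment exists and $t\log t$ has slope $-\infty$ at $0$. By compactness, they have a common positive lower bound. Choose $\varepsilon$ below this bound and below all entries of the strictly feasible assignment.

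At a KKT point of the truncated problem, each $y_j$ is a weighted centroid, and the assignment minimizes $\mathcal F(\cdot,y)$ over the truncated polytope. The assignment therefore equals $p(y)$, and the added bounds are inactive.

The cost is analytic near the truncated feasible set, is coercive on it, and extends smoothly to the whole space. The constraints are affine and strictly feasible, so every feasible point is qualified. Parts 3 and 4 give (a).

Finally, each set of capacity constraints whose gradients are dependent modulo the equalities can be active only when the bounds satisfy a fixed nontrivial affine relation. Outside these finitely many hyperplanes, all KKT points are regular. Part 3 then gives convergence, which proves (b). ∎

## IV. Examples and Comparisons

### A. Lipschitz Continuity

**Proposition 1.** Under the hypotheses of [1, Theorem 1], the solution of (2) need not be locally Lipschitz, even for smooth data and linear gains.

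**Proof.** We adapt the mechanism of Robinson's example [7]. Take $q=1$, $\gamma(s)=\alpha_j(s)=s$, and

$$
h_1=1+x,\qquad h_2=\tfrac12\big(1+(1+x)^2+y^2\big).
$$

Let $f$ be smooth, positive and coercive, with $f=3+x$ near the origin. Since $h_2$ never vanishes, every feasible point is regular.

For $m\in\{0,\frac12\}$ and small $y$, let $x=\sqrt{1+(2m+1)y^2}-1$. The pair $u=(-1-x,\,my)$, $\delta=2$ makes all three inequalities of (2) tight. Moreover,

$$
u=-\delta\nabla f+\big(1-x-m(1+x)\big)\nabla h_1+m\nabla h_2,
$$

and both barrier multipliers are nonnegative. So this pair solves (2). The states for the two values of $m$ are $O(y^2)$ apart, while their controls differ by at least $|y|/2$. ∎

Thus Part 2 of [1, Theorem 1] does not hold as stated. A constraint can be active in the QP while inactive in (1), and LICQ for (1) says nothing about its gradient.

### B. Attraction to a Strict Saddle

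In the example of [11], the direction of negative curvature leaves the active constraint. Below it is tangent to all active constraints, so even the weak condition of Definition 3 fails.

**Proposition 2.** Fix $q$, $\gamma$ and a common linear gain $\alpha_j(s)=\alpha s$. There is a positive, coercive $C^\infty$ cost on $\mathbb R^5$ such that, under the constraints $x_1,x_2\ge0$, all solutions generated by (2) from a nonempty open set converge to a regular strict saddle. The same holds for the SGF.

**Proof.** The construction makes the two barrier inequalities switch in a pattern that stabilizes the saddle.

*Step 1: a stabilizing switching sequence.* Put

$$
\Gamma=\begin{bmatrix}3&3\\1&-1\end{bmatrix},\qquad \Sigma=\operatorname{diag}(2,-1),\qquad
\Theta_1=\operatorname{diag}(1,0),\quad\Theta_2=\operatorname{diag}(0,1),\quad\Theta_3=0 .
$$

The matrices $K_i=\Gamma\Theta_i\Gamma^\top-\Sigma$ are

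$$
K_1=\begin{bmatrix}7&3\\3&2\end{bmatrix},\qquad K_2=\begin{bmatrix}7&-3\\-3&2\end{bmatrix},\qquad K_3=\operatorname{diag}(-2,1).
$$

The leading eigenvector of $K_1$ is positive, with its first entry larger than its second. Hence there are $t_0,d>0$ with $e^{t_0K_1}(0,1)^\top=(d,d)^\top$. By reflection, $e^{t_0K_2}(0,1)^\top=(-d,d)^\top$.

Since $K_2$ is symmetric, $N=e^{t_0K_2}e^{t_0K_1}$ has $N_{22}=0$. The matrix $e^{t_1K_3}N$ then has trace $e^{-2t_1}N_{11}$ and determinant $e^{-t_1}\det N$. Fix $t_1$ so large that its spectral radius is less than $1$.

Let $\Theta(\tau)$ cycle through $\Theta_1,\Theta_2,\Theta_3$ on intervals of lengths $t_0/\omega^2$, $t_0/\omega^2$, $t_1/\omega^2$, with total period $P$. Consider

$$
X'=-X+\omega\Theta\Gamma^\top Y,\qquad Y'=\omega\Gamma X-\omega^2\Sigma Y . \tag{15}
$$

With $\tilde X=X/\omega$ and $t=\omega^2\tau$, this becomes

$$
\omega^2\dot{\tilde X}=-\tilde X+\Theta\Gamma^\top Y,\qquad \dot Y=\Gamma\tilde X-\Sigma Y .
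$$

By Tikhonov's theorem [19, Thm. 11.1], as $\omega\to0$ the transition map of mode $i$ over a fixed time $t>0$ tends to

$$
(\tilde X,Y)\mapsto(\Theta_i\Gamma^\top e^{tK_i}Y,\ e^{tK_i}Y).
$$

So for small $\omega>0$, the period map $\Phi$ of (15) has spectral radius less than $1$. Fix such an $\omega$, and fix $\varepsilon\in(0,1)$ so that $e^{\varepsilon P}\Phi$ has the same property.

*Step 2: the cost.* For $j=1,2$, choose a smooth $P$-periodic function $\psi_j$ that is positive inside the $j$th switching interval, flat at its endpoints, and negative elsewhere in the period. The positive part $\psi^+$ is then smooth. Let $\bar X$ be the periodic solution of $\bar X'=-(1-\varepsilon)\bar X+\psi^+$. It is smooth and has positive entries.

For $(x,y,s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, set

$$
\varphi=\frac{s^3}3+\frac{\|x\|^2}2-\omega y^\top\Gamma x+\frac{\omega^2}2y^\top\Sigma y
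+e^{-\varepsilon/s}\Big(\omega y^\top\Gamma\bar X(1/s)-x^\top\psi(1/s)\Big).
$$

The last term is defined as $0$ for $s\le0$. It is smooth and flat at $s=0$.

Let $f=1+c_2\varphi$ near the origin, extended to a smooth, positive, coercive function. Here $c_2=\alpha/(q\gamma(1))$ for (2), and $c_2=\alpha$ for the SGF. The origin is a regular KKT point with $E=\{x=0\}$. The curvature along $y_2$ is $-c_2\omega^2$, so the origin is a strict saddle.

*Step 3: the closed loop.* By its optimality conditions, the solution of (2) is the projection of $-q\delta\nabla f$ onto $\{u:u_x\ge-\alpha x\}$, where $\delta=\max(0,\gamma(f)+\langle\nabla f,u\rangle)$. Comparison with $u=0$ gives $\|u\|^2\le q\gamma(f)^2$. Since $\nabla f(0)=0$, we have $\delta\to\gamma(1)$ as $z\to0$. After scaling time by $\alpha$, both flows take the form

$$
\dot x=\max(-x,-m\nabla_x\varphi),\qquad\dot y=-m\nabla_y\varphi,\qquad\dot s=-m\,\partial_s\varphi,
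$$

where the maximum is componentwise and $m(z)\to1$ as $z\to0$.

For $s>0$, put $\tau=1/s$ and $(x,y)=e^{-\varepsilon\tau}(X,Y)$. For bounded $(X,Y)$ we have $\dot\tau=m\,(1+O(\tau^4e^{-2\varepsilon\tau}))$, which tends to $1$. With $\tau$ as the time variable,

$$
\begin{aligned}
X'&=-(1-\varepsilon)X+(\omega\Gamma^\top Y+\psi)^++o(1),\\
Y'&=\varepsilon Y+\omega\Gamma(X-\bar X)-\omega^2\Sigma Y+o(1).
\end{aligned} \tag{16}
$$

The errors tend to zero uniformly on bounded sets as $\tau\to\infty$.

Without the errors, (16) is periodic and globally Lipschitz, and it has the solution $(\bar X,0)$. Its period map is differentiable at $(\bar X(0),0)$ with derivative $e^{\varepsilon P}\Phi$. Indeed, a deviation of size $\Delta$ stays $O(\Delta)$ for one period. The error in linearizing the $j$th positive part is $O(\Delta)$ and is supported where $|\psi_j|=O(\Delta)$. The measure of that set tends to zero with $\Delta$.

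Hence, in a suitable norm, this period map sends a small closed ball $\mathcal B\subset\{X>0\}$ around $(\bar X(0),0)$ into its interior. By Gronwall's lemma, for all large integers $l$, any solution of the full system (16) lying in $\mathcal B$ at time $lP$ stays in a fixed bounded set for one period and lies in $\mathcal B$ at time $(l+1)P$. By induction, $(X,Y)$ stays bounded, and so $(x,y,s)\to0$.

This applies to every initial state with $(X,Y)$ near the center of $\mathcal B$ and $\tau$ slightly below $lP$, for one fixed large $l$. These states form an open set. ∎

For the same cost, Part 4 of Theorem 1 shows that the feedback (5) reaches this saddle only from a set of dimension at most $4$.

### C. The Rank Condition

The rank condition cannot be dropped from Part 4, for any feedback satisfying Part 3. The following example is of the type given in [22]. For $(x,y)\in\mathbb R\times\mathbb C$, minimize $x$ subject to

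$$
x\ge\phi_j(y):=\operatorname{Re}\big(e^{2\pi\mathrm ij/3}y^2\big)-\tfrac14|y|^2,\qquad j=1,2,3 .
$$

MFCQ holds everywhere. Feasibility implies $x\ge|y|^2/4$, so the cost is coercive.

At a KKT point, $\sum_j\nu_j=1$ and $\sum_j\nu_j\nabla\phi_j=0$. Euler's identity gives $x=\sum_j\nu_j\phi_j=0$. The origin is therefore the only Fritz John point, and it attracts every feasible trajectory. Yet for every multiplier, the Hessian of $L$ on $E=\{x=0\}$ has trace $-1$.

## V. Conclusion and Future Work

We constructed a feasible descent feedback that is well posed without constraint qualifications and almost never converges to a qualified strict saddle. The CLF-CBF program (2) can fail both Lipschitz continuity and saddle avoidance, even under LICQ. The price of the new design is a convex program with one ball constraint and a quartic term in place of a QP.

The second-order guarantee concerns the subspace $E$, and does not cover the full critical cone. Convergence to a single point remains open for analytic problems whose limit points are all irregular and nonisolated. Discretization and numerical performance are also left for future work.

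## Appendix: Supporting Lemmas

Powers of the vector $r$ are taken componentwise, and the matrix norm is the operator norm.

**Lemma 1.** For any matrix $B$ with $k+1$ columns, let $\mu$ be the least-norm solution of (3). Put $w=B\mu$ and $\rho=\|(w,r^2)\|$. Then

$$
\|\mu-\mathbf 1\|^2=k+\tfrac34,\qquad \|\mu\|\le\tfrac12,\qquad
\langle\mu,\mathbf 1-\mu\rangle=\tfrac12\big(\tfrac14-\|\mu\|^2\big). \tag{17}
$$

There are $\sigma,\varsigma\ge0$ with $\varsigma\mu_0=0$ such that

$$
B^\top w-r^3=\sigma(\mathbf 1-\mu)+\varsigma e_0,\qquad
\rho^2=\tfrac\sigma2\big(\tfrac14-\|\mu\|^2\big)\le\tfrac\sigma8, \tag{18}
$$

where $e_0=(1,0,\dots,0)^\top$. If primes denote the same quantities for a second matrix $B'$ of the same size, then

$$
\|w-w'\|^2+\|r^2-r'^2\|^2+(\rho^2+\rho'^2)\|\mu-\mu'\|^2\le\|B-B'\|^2 . \tag{19}
$$

**Proof.** The solution set of (3) is nonempty, compact and convex, so it has a unique element of least norm. For $t>0$, the vector $t\mu$ is feasible exactly when

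$$
t^2\|\mu\|^2-2t\langle\mathbf 1,\mu\rangle+\tfrac14\le0 .
$$

Decreasing $t$ does not increase the objective, so the smaller root of this quadratic is $1$. The product of the roots, $1/(4\|\mu\|^2)$, is therefore at least $1$. This proves (17).

The point $\mathbf 1$ is strictly feasible, so the KKT conditions of (3) hold. They give the first identity in (18). Taking its inner product with $\mu$ gives the second.

For (19), let $\Delta$ denote an unprimed quantity minus the primed one. Both $\mu$ and $\mu'$ lie on the sphere in (17), so

$$
\langle\mathbf 1-\mu,\Delta\mu\rangle=-\tfrac12\|\Delta\mu\|^2,\qquad
\langle\mathbf 1-\mu',\Delta\mu\rangle=\tfrac12\|\Delta\mu\|^2 .
$$

Complementarity gives $\Delta\varsigma\,\Delta\mu_0\le0$. Subtract the two KKT identities and take the inner product with $\Delta\mu$:

$$
\langle B^\top w-B'^\top w',\Delta\mu\rangle-\langle\Delta(r^3),\Delta\mu\rangle+\tfrac12(\sigma+\sigma')\|\Delta\mu\|^2\le0 .
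$$

Since $B\Delta\mu=\Delta w-(\Delta B)\mu'$, the first term equals

$$
\|\Delta w\|^2-\langle\Delta w,(\Delta B)\mu'\rangle+\langle w',(\Delta B)\Delta\mu\rangle .
$$

The map $t\mapsto\max(-t,0)$ is nonincreasing and $1$-Lipschitz, so

$$
-\Delta(r_j^3)\,\Delta\mu_j\ \ge\ \Delta(r_j^3)\,\Delta r_j\ \ge\ \tfrac12\big(\Delta(r_j^2)\big)^2 .
$$

Using $\|\mu'\|\le\frac12$ and $\|w'\|\le\sqrt{\sigma'/8}$, followed by Young's inequality, we obtain

$$
\begin{aligned}
\|\Delta w\|^2+\tfrac12\|\Delta(r^2)\|^2+\tfrac{\sigma+\sigma'}2\|\Delta\mu\|^2
&\le\tfrac12\|\Delta B\|\,\|\Delta w\|+\sqrt{\sigma'/8}\,\|\Delta B\|\,\|\Delta\mu\|\\
&\le\tfrac12\|\Delta w\|^2+\tfrac{\sigma'}4\|\Delta\mu\|^2+\tfrac14\|\Delta B\|^2 .
\end{aligned}
$$

Rearranging and using $\sigma\ge8\rho^2$ and $\sigma'\ge8\rho'^2$ gives (19). ∎

**Lemma 2 (Łojasiewicz; see [20]).** If $\Psi$ is real analytic near $\xi^*$, there are $C>0$ and $\theta\in(0,1)$ such that $|\Psi(\xi)-\Psi(\xi^*)|^\theta\le C\|\nabla\Psi(\xi)\|$ for all $\xi$ near $\xi^*$.
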